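\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}

\title{The Critical Tuning Constant in Box-Constrained Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Weng proved that three nuclear norm penalized estimators with an entrywise bound are minimax rate optimal when the penalty level is $\gamma/\sqrt{nm}$ and the constant $\gamma$ is large enough. We determine what these estimators do for every $\gamma>0$. Under sparse, possibly non-uniform sampling and noise with finite variance and full support, each is asymptotically equal to an explicit entrywise distortion of the true matrix, described by a proximal map coupled to a Dyson equation. This yields the exact critical value of $\gamma$. Below it the three estimators are inconsistent, and under symmetric noise they are so for every non-negligible signal. If the Huber parameter is held fixed and the entrywise bound has slack, the critical value is strictly smaller than the spectral norm of the gradient suggests.
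\end{abstract}

\noindent\textbf{Keywords:} matrix completion, tuning parameter, phase transition, Dyson equation.

\section{Introduction}

Error bounds for nuclear norm penalized matrix completion usually start from the requirement that the penalty level exceed a multiple of the spectral norm of the noise \cite{KLT,NW,Klopp,YSZ}. Liu and Weng \cite{LW} bounded this norm with the inequalities of \cite{BvH}. They concluded that a penalty of order $1/\sqrt{nm}$, where $n$ is the sample size and $m$ the smaller dimension, makes three standard estimators minimax rate optimal. With the order settled, only a constant is left to choose, and a footnote in \cite{LW} mentions that some range of constants is allowed. We ask where this range ends, and which matrix is being estimated beyond its end.

\subsection*{Problem setup}

The data are independent pairs $(X_i,Y_i)$ with
\[
Y_i=\la X_i,A_0\ra+\xi_i,\qquad i=1,\dots,n,
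\]
where $A_0\in\R^{m_1\times m_2}$ has low rank and $X_i=e_je_k^T$ with probability $P_{jk}$. Put $m=\min(m_1,m_2)$. The matrix $A_0$ is known to lie in the box $\B=\{A:\|A\|_\infty\le a\}$. For $\tau\in(0,\infty]$, let $l_\tau(x)=\frac12x^2-\frac12(|x|-\tau)_+^2$ be the Huber loss and $\phi_\tau=l_\tau'$. We study
\begin{equation}\label{est}
\hat A_\gamma\in\argmin_{A\in\B}F_\gamma(A),\qquad
F_\gamma(A)=\frac1n\sum_{i=1}^n l_\tau(Y_i-\la X_i,A\ra)+\frac{\gamma}{\sqrt{nm}}\|A\|_*,
\end{equation}
and
\begin{equation}\label{sqrt}
\hat A_S\in\argmin_{A\in\B}\Big\{\Big(\frac1n\sum_{i=1}^n(Y_i-\la X_i,A\ra)^2\Big)^{1/2}+\frac{\gamma_S}{\sqrt{nm}}\|A\|_*\Big\}.
\end{equation}
The estimators in \cite{LW} are \eqref{est} with $\tau=\max(\sigma,a)\sqrt{n/m}/\log^2(m_1+m_2)$, where $\sigma$ is the noise level, \eqref{est} with $\tau=\infty$, and \eqref{sqrt}. Their least squares objective is twice ours.

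\subsection*{The tuning constant issue}

For uniform sampling, Cand\`es and Plan \cite{CP} proposed on heuristic grounds to match the penalty to the spectral norm of the noise. The guarantees of \cite{Klopp,YSZ,LW,CCFMY,YM} need a larger constant and give no information about smaller ones. Bellec \cite{Bellec} showed that convex estimators tuned below the noise level have a large error \emph{on the observed design}. This does not decide our question, since the observed entries form a vanishing fraction of the matrix. The bounds of \cite{CLG} allow arbitrarily small penalties but do not tend to zero.

For Gaussian designs, regularized estimators are described precisely by proximal maps and Moreau envelopes \cite{EK,DM,ZKSSS}, and fitting the noise can be harmless, including in matrix sensing \cite{ZDKS}. Interpolation under more general designs is studied in \cite{BS}, and Shamir \cite{Shamir} observed that it can change the estimand in linear regression. To our knowledge, no existing result gives the limit of \eqref{est} or \eqref{sqrt} for a small constant, or decides whether they remain consistent.

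\subsection*{Our contribution}

\begin{itemize}
\item For every $\gamma>0$ we find a deterministic matrix $A_\gamma$ to which $\hat A_\gamma$ is asymptotically equal. The sampling may be non-uniform, and the noise needs only two moments.
\item We obtain the exact consistency threshold for the three estimators of \cite{LW}. For square matrices and uniform sampling it is $\gamma=2\sigma$ in \eqref{est} and $\gamma_S=2$ in \eqref{sqrt}. With Gaussian noise, least squares is minimax rate optimal above this value and inconsistent below it.
\item For a fixed Huber parameter we compute a different threshold, which depends on the distance from $A_0$ to the boundary of the box.
\end{itemize}

The bias comes from the box. When $\gamma$ is small, the estimator absorbs part of each noise variable into a matrix of high rank that is almost zero on the unobserved entries. The box cuts off these excursions more on one side than on the other. Their mean is then transferred to the low-rank part of the estimator, and so to all unobserved entries.

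Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conc} lists what remains open.

\section{Main Results}\label{sec:main}

Write $M=\max(m_1,m_2)$, $d=m_1+m_2$, $A_0=(a_{0,jk})$ and
\[
\err(A,B)=\frac{\|A-B\|_F^2}{m_1m_2},\qquad [x]_l^u=\max\{l,\min(x,u)\}.
\]
Limits are taken as $n\to\infty$, and the dimensions, $P$ and $A_0$ depend on $n$. An estimator $\hat A$ is \emph{consistent} if $\err(\hat A,A_0)\to0$ in probability. All statements hold for any choice of minimizers.

\begin{assumption}\label{as1}
For fixed $\mu\ge1$ and $a>0$,
\begin{enumerate}
\item[(1)] $M\le\mu m$ and $\mu^{-1}\le m_1m_2P_{jk}\le\mu$ for all $j,k$;
\item[(2)] $n/(m\log^4d)\to\infty$ and $n/m^2\to0$;
\item[(3)] $\|A_0\|_\infty\le a$ and $\operatorname{rank}(A_0)\le r$, where $\log r=o(\log(n/m))$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as2}
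The $\xi_i$ are independent of the $X_i$ and are copies of a fixed random variable $\xi$ with support $\R$, mean $0$ and variance $\sigma^2<\infty$. When $\tau$ is fixed and finite, also $\E\phi_\tau(\xi)=0$.
\end{assumption}

\subsection{The limit for an arbitrary tuning constant}

The limit is built from a scalar problem and a system of equations. For $s,t\in[-a,a]$ and $\chi>0$, set
\begin{equation}\label{gt}
g_t=\Big[\frac{s+\xi-t}{1+\chi}\Big]_{-\min\{\tau,(a+t)/\chi\}}^{\min\{\tau,(a-t)/\chi\}}.
\end{equation}
Equivalently, $t+\chi g_t$ is the proximal point
\begin{equation}\label{prox}
\argmin_{|b|\le a}\Big\{l_\tau(s+\xi-b)+\frac{(b-t)^2}{2\chi}\Big\}.
\end{equation}
Let $\theta(s,\chi)$ be the unique $t$ with $\E g_t=0$, let $g(s,\chi)$ be the corresponding $g_t$, and put $V(s,\chi)=\E g(s,\chi)^2$. For $\chi=0$ we set $\theta=s$ and $g=\phi_\tau(\xi)$.

Next, regard the rows and columns as the $d$ vertices of a complete bipartite graph. An array indexed by pairs (row $j$, column $k$) is identified with a symmetric $d\times d$ matrix that vanishes off the edges. The unknowns are $R\in(0,\infty)^d$ and $\rho\in[0,\infty)^d$. With
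\begin{equation}\label{chiS}
\chi_{jk}=R_j\rho_k+R_k\rho_j,\qquad S_{jk}=mP_{jk}V(a_{0,jk},\chi_{jk}),
\end{equation}
we require at every vertex $v$ that
\begin{align}
R_v^{-1}+(SR)_v&\le\gamma,\quad\text{with equality if }\rho_v>0,\label{D1}\\
R_v^2(S\rho)_v&=\rho_v.\label{D2}
\end{align}
When $\rho\neq0$, \eqref{D1} is the Dyson equation for the variance profile $S$, and \eqref{D2} places $\gamma$ at the edge of the spectrum. Define
\[
A_\gamma=\big(\theta(a_{0,jk},\chi_{jk})\big)_{j,k}.
\]

\begin{theorem}\label{thm:limit}
Let Assumptions \ref{as1} and \ref{as2} hold and fix $\tau\in(0,\infty]$. The system \eqref{chiS}--\eqref{D2} has a solution for every $\gamma>0$. For any choice of solutions and any compact $I\subset(0,\infty)$,
\[
\sup_{\gamma\in I}\err(\hat A_\gamma,A_\gamma)\to0\quad\text{in probability}.
\]
If instead $\tau\to\infty$, the same holds with $A_\gamma$ computed at $\tau=\infty$.
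\end{theorem}

\subsection{Matrix completion with known variance}

For a nonnegative symmetric $d\times d$ matrix $S$ and $K\ge1$, let
\[
\mathcal N_K(S)=\max\Big\{2\sum_v\sqrt{p_v(Sp)_v}:\ 0\le p_v\le\frac Kd,\ \sum_vp_v=1\Big\}.
\]
The sampling distribution enters the threshold through
\begin{equation}\label{kappa}
\kappa=\sup_{K\ge1}\ \limsup_{n\to\infty}\ \mathcal N_K(\Pi),\qquad \Pi_{jk}=mP_{jk}.
\end{equation}
For uniform sampling with $m/M\to\beta$ we have $\kappa=1+\sqrt\beta$. Indeed, by the Cauchy--Schwarz inequality, the best $p$ spreads mass $1/2$ evenly over the rows and mass $1/2$ evenly over the columns.

\begin{theorem}\label{thm:threshold}
Let Assumptions \ref{as1} and \ref{as2} hold, with $\tau=\infty$ or $\tau\to\infty$.

\textbf{Part I}: If $\gamma\ge\sigma\kappa$, then $\hat A_\gamma$ is consistent.

\textbf{Part II}: Suppose that all entries of $A_0$ are $\pm a$, or that $\xi$ is symmetric and $\liminf\err(A_0,0)>0$. For every compact $I\subset(0,\sigma\kappa)$ there are $c>0$ and a subsequence along which
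\[
\Pb\Big(\inf_{\gamma\in I}\err(\hat A_\gamma,A_0)\ge c\Big)\to1.
\]
No subsequence is needed if the upper limits in \eqref{kappa} are limits.

\textbf{Part III}: If the sampling is uniform, $\xi$ is Gaussian, $\tau=\infty$, $n/(m\log^5d)\to\infty$ and $\gamma>\sigma\kappa$, then $\err(\hat A_\gamma,A_0)=O_{\Pb}(rM/n)$.
\end{theorem}

We compare this with Theorems 2.1 and 2.3 of \cite{LW}, which give the minimax rate $rM/n$ for a sufficiently large constant.
\begin{enumerate}
\item Part III follows from their argument once the spectral norm is bounded with its sharp constant. Part II shows that no argument can lower this constant. It covers their Huber estimator, whose parameter diverges under Assumption \ref{as1}.
\item For uniform sampling, the threshold is exactly the heuristic choice of \cite{CP}.
\item For general sampling, the threshold can lie below the spectral norm of the noise. Without the cap $p_v\le K/d$, the maximum above is the norm of the associated free model \cite[Section 3.1]{BBvH}. The cap discards small sets of rows and columns. For example, start from uniform sampling of a square matrix and sample one row $L>4$ times as often. Then $\kappa$ remains $2$, while this row alone gives $\|n^{-1}\sum_i\xi_iX_i\|\ge(\sigma\sqrt L-o_{\Pb}(1))/\sqrt{nm}$.
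\item The bounds of \cite{LW} are non-asymptotic and allow more general shapes, ranks and sampling distributions than Assumption \ref{as1}.
\end{enumerate}

\subsection{Matrix completion with a fixed Huber parameter}

When $\tau$ is finite, the excursions $\chi g$ are bounded and may fit inside the box. This moves the threshold.

\begin{theorem}\label{thm:huber}
Let Assumptions \ref{as1} and \ref{as2} hold with uniform sampling, $m/M=\beta$ fixed and $\xi$ symmetric. Fix $\tau\in(0,\infty]$ and $a_0\in(0,a]$, and put
\[
\chi_0=\frac{a-a_0}{\tau},\qquad
\gamma_H=(1+\sqrt\beta)\Big(\E\,\phi_\tau^2\Big(\frac{\xi}{1+\chi_0}\Big)\Big)^{1/2}.
\]

\textbf{Part I}: If $\gamma\ge\gamma_H$ and $\|A_0\|_\infty\le a_0$, then $\hat A_\gamma$ is consistent.

\textbf{Part II}: If $0<\gamma<\gamma_H$ and all entries of $A_0$ are $\pm a_0$, then
\[
\err(\hat A_\gamma,A_0)\to\big(a_0-\theta(a_0,\chi)\big)^2>0\quad\text{in probability},
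\]
where $\chi$ is the unique solution of $(1+\sqrt\beta)^2V(a_0,\chi)=\gamma^2$.
\end{theorem}

\begin{enumerate}
\item Asking the penalty to dominate the spectral norm of the gradient at $A_0$ leads to the constant $(1+\sqrt\beta)(\E\phi_\tau^2(\xi))^{1/2}$. If $\tau<\infty$ and $a>a_0$, then $\gamma_H$ is strictly smaller, and it tends to $0$ as $a\to\infty$. For least squares, enlarging the box does not move the threshold.
\item The bias can be substantial. As $\gamma\downarrow0$ we have $\chi\to\infty$, and \eqref{prox} gives $\theta(a_0,\chi)\to\E[a_0+\xi]_{-a}^a$. For standard Gaussian noise and $a=a_0=1$, the limit approaches about $0.61A_0$.
\end{enumerate}

\subsection{Matrix completion with unknown variance}

Let $\hat\sigma^2=n^{-1}\sum_i(Y_i-\la X_i,\hat A_S\ra)^2$.

\begin{theorem}\label{thm:sqrt}
Let Assumptions \ref{as1} and \ref{as2} hold and fix $\gamma_S>0$. Then $\err(\hat A_S,A_{\gamma_S\hat\sigma})\to0$ in probability, where $A_\gamma$ is computed at $\tau=\infty$. If $\gamma_S\ge\kappa$, then $\hat\sigma\to\sigma$ in probability and $\hat A_S$ is consistent. If $\gamma_S<\kappa$, then $\hat A_S$ is inconsistent in both cases of Theorem \ref{thm:threshold}, Part II.
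\end{theorem}

Thus the critical constant for the estimator in Theorem 2.5 of \cite{LW} depends only on the sampling distribution.

\section{Proofs}\label{sec:proofs}

The usual analysis first shows that the error is nearly of low rank. That step needs a penalty above the spectral norm of the gradient, so we use two other steps.
\begin{itemize}
\item[(1)] \emph{An upper bound on the optimal value.} We construct a matrix that takes prescribed values on the sample, is small elsewhere, and has asymptotically the least possible nuclear norm. It is a Gram matrix of sums over self-avoiding paths. Related constructions for sparse random graphs appear in \cite{Massoulie,FM}.
\item[(2)] \emph{A matching lower bound that sees the unobserved entries.} Convex duality controls a near-minimizer only on the sample. A comparison inequality for Poisson processes transfers this control to the whole matrix without losing the sharp constant.
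\end{itemize}

Throughout, $D=n/m$, $A(X)=\la X,A\ra$ and $\|A\|_\circ=\|A\|_*/\sqrt{nm}$, so that $\|A\|_\circ\le\|A\|_F/\sqrt n$. The parameter $\gamma$ lies in a fixed compact set $I\subset(0,\infty)$ and may depend on $n$. Constants $c,C$ may depend on $\mu,a,\tau,I$ and the law of $\xi$. The letter $K$ denotes a large integer, and $\eps_K$ denotes quantities that do not depend on $n$ and tend to $0$ as $K\to\infty$.

For a generic observation $(X,Y)$ with noise $\xi$, write
\[
\chi=\chi(X),\qquad g=g(A_0(X),\chi),\qquad b=A_\gamma(X)+\chi g,\qquad F_*=\E\,l_\tau(Y-b)+\E[\chi g^2].
\]
Note that $|g|\le|\xi|+2a$ and $|\chi g|\le2a$, so $F_*\le C$. We write $\E_n$ for $n^{-1}$ times the sum over the sample.

The following deterministic lemmas are proved in Section \ref{sec:det}.

\begin{lemma}\label{lem:scalar}
Let $s\in[-a,a]$, $\chi\ge0$, $y=s+\xi$ and $b=\theta+\chi g$.
\begin{enumerate}
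\item[(1)] $\theta$ is well defined, and $|\theta|<a$ if $\chi>0$. Moreover, $(1+\chi)g=[y-\theta]_{-c_-}^{c_+}$ with levels $c_\pm\ge c_0$, where $c_0>0$ is a constant.
\item[(2)] $(\phi_\tau(y-b)-g)(x-b)\le0$ for all $x\in[-a,a]$. If $(1+\chi)|g|<c_0$, then $y-b=g$.
\item[(3)] $\theta$ and $V$ are continuous on $[-a,a]\times[0,\infty)$, $V$ is strictly decreasing in $\chi$, and $c\le(1+\chi)^2V\le\sigma^2$.
\item[(4)] Let $\xi$ be symmetric and $\chi>0$. If $\chi\tau\le a-|s|$, then $\theta=s$ and $g=\phi_\tau(\xi/(1+\chi))$. If $\chi\tau>a-|s|$ and $s\ne0$, then $|\theta|<|s|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:system}
The system \eqref{chiS}--\eqref{D2} has a solution. Every solution satisfies $R_v\ge1/\gamma$, $\rho_v\le C$ and the following.
\begin{enumerate}
\item[(1)] $\gamma\sum_v\rho_v=2\sum_v\rho_v/R_v=2m\E[\chi g^2]$, and the rows carry half of $\sum_v\rho_v$.
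\item[(2)] $\sum_{v:R_v>K}\rho_v\le Cm/\sqrt K$ and $\Pb(\chi>K)\le C/\sqrt K$.
\item[(3)] With $R_v'=(1-1/K)\min(R_v,K)$ and $\chi'_{jk}=R_j'\rho_k+R_k'\rho_j$, we have $\E[(\chi-\chi')^2g^2]\le C/\sqrt K$.
\item[(4)] For each $K$ there are deterministic matrices $A'$ with $\|A'\|_\infty\le a-1/K$, $\E(A'-A_\gamma)(X)^2\le\eps_K$ and $\|A'\|_\circ\to0$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:limit}}

We prove a statement about all near-minimizers.

\begin{lemma}\label{lem:key}
We have $\min_\B F_\gamma-F_*\to0$ in probability. For every $\eps>0$ there is $\delta>0$, the same for all sequences $\gamma\in I$, such that with probability tending to one every $A\in\B$ with $F_\gamma(A)\le\min_\B F_\gamma+\delta$ satisfies $\err(A,A_\gamma)\le\eps$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limit}}]
With probability tending to one, $F_\gamma(0)\le C$, so $\|\hat A_\gamma\|_\circ\le C$ for all $\gamma\in I$. Then
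\[
F_{\gamma'}(\hat A_\gamma)\le\min_\B F_{\gamma'}+C|\gamma-\gamma'|,\qquad\gamma,\gamma'\in I.
\]
Take a finite grid in $I$ of mesh $\delta/(2C)$, and let $\gamma'$ be the grid point nearest to $\gamma$. Lemma \ref{lem:key} gives $\sup_\gamma\err(\hat A_\gamma,A_{\gamma'})\le\eps$ with probability tending to one. Applying the lemma also to an arbitrary sequence $\gamma\in I$ shows that the deterministic matrices satisfy $\sup_\gamma\err(A_\gamma,A_{\gamma'})\le4\eps$ for large $n$. Hence $\sup_\gamma\err(\hat A_\gamma,A_\gamma)\le9\eps$ with probability tending to one.

If $\tau\to\infty$, the objective differs on $\B$ from the one with $\tau=\infty$ by at most $\E_n(|\xi|+2a-\tau)_+^2=o_{\Pb}(1)$, and the same argument applies.
\end{proof}

To prove Lemma \ref{lem:key}, replace the sample size by an independent $N\sim\mathrm{Poisson}(n)$, keeping the factor $1/n$. The supremum over $\B$ of the resulting change in $F_\gamma$ has mean $O(n^{-1/2})$. It therefore suffices to treat this Poisson model, which is used in the next two lemmas and their proofs.

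\begin{lemma}\label{lem:upper}
$\E\min_\B F_\gamma\le F_*+o(1)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every $\eps>0$ there is $\delta>0$ such that, for every sequence $\gamma\in I$ and some random variables $\Upsilon_n\ge0$ with $\E\Upsilon_n\to0$,
\[
F_\gamma(A)\ge F_*+2\delta\,\ind\{\err(A,A_\gamma)>\eps\}-\Upsilon_n\qquad\text{for all }A\in\B.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
The variable $\min_\B F_\gamma-F_*+\Upsilon_n$ is nonnegative and its mean tends to zero. This proves the first claim, and Lemma \ref{lem:lower} then gives the second.
\end{proof}

Both remaining proofs use a bounded version of $g$:
\begin{equation}\label{hG}
h=[g]_{-K}^K-\E\big([g]_{-K}^K\mid X\big),\qquad G=D^{-1/2}\sum_{i=1}^Nh_iX_i.
\end{equation}
Here $|h|\le2K$, $\E(h\mid X)=0$, $\E(h^2\mid X)\le\E(g^2\mid X)$ and $\E(g-h)^2\le\eps_K$. The entries of $G$ are independent and centered, with $\E G_{jk}^2\le S_{jk}\le C/m$.

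\subsection{Proof of the upper bound}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:upper}}]
Fix $K$. In this proof the constants in $O(\cdot)$ may depend on $K$. The number $N_{jk}$ of observations of an entry is Poisson with mean $O(D/m)=o(1)$. Hence, for each fixed integer $\ell\ge2$,
\begin{equation}\label{mom}
\E|G_{jk}|^\ell=O(m^{-1}D^{1-\ell/2}).
\end{equation}

\emph{Step 1: the construction.} Let $Q_{vw}=(R_v')^2\,\E G_{vw}^2$. By \eqref{D2}, $Q\rho\le(1-1/K)\rho$ entrywise. Put $\zeta=\rho-Q\rho\ge0$ and $q=K^2$. Then
\[
\tilde\rho:=\sum_{\ell<q}Q^\ell\zeta=\rho-Q^q\rho\quad\text{satisfies}\quad(1-e^{-K})\rho\le\tilde\rho\le\rho.
\]
For each vertex $v$ define
\[
z_v=\sum_{\ell=0}^q\ \sum_{v=v_0,v_1,\dots,v_\ell}\Big(\prod_{i=0}^{\ell-1}R'_{v_i}G_{v_iv_{i+1}}\Big)\sqrt{\zeta_{v_\ell}}\;e_{v_\ell}\in\R^d,
\]
where the inner sum is over paths with distinct vertices. Different paths from $v$ have different edge sets, so their weights are orthogonal in $L^2$. Therefore $\E\|z_v\|_2^2\le\sum_{\ell\le q}(Q^\ell\zeta)_v\le\rho_v$. The matrix $Z_{jk}=\sqrt D\la z_j,z_k\ra$ satisfies $\|Z\|_*\le\frac12\sqrt D\sum_v\|z_v\|_2^2$. By Lemma \ref{lem:system}(1),
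\begin{equation}\label{cost}
\gamma\,\E\|Z\|_\circ\le\frac{\gamma}{2m}\sum_v\rho_v=\E[\chi g^2].
\end{equation}

\emph{Step 2: the entries of $Z$.} Fix a row $j$ and a column $k$. A path from $j$ or $k$ can use the edge $jk$ only as its first step. Thus
\[
z_j=x+R_j'G_{jk}\,y^-,\qquad z_k=y+R_k'G_{jk}\,x^-.
\]
Here $x$ is the sum over paths from $j$ of length at most $q$ that avoid the edge $jk$, and $x^-$ is the sum over paths from $j$ of length less than $q$ that avoid the vertex $k$. The vectors $y,y^-$ are defined in the same way from $k$. All four are independent of $G_{jk}$. We claim that
\begin{gather}
\E\big(\la x,x^-\ra-\tilde\rho_j\big)^2+\E\big(\la y,y^-\ra-\tilde\rho_k\big)^2=O(D^{-1}),\label{diag}\\
\E\la x,y\ra^4+\E\la x^-,y^-\ra^4=O(m^{-2}+m^{-1}D^{-3}).\label{off}
\end{gather}

Each inner product is a sum over walks of length at most $2q$, with bounded coefficients. Consider a product of at most four walks whose union is a connected graph with $n_V$ vertices and $n_E$ edges, of multiplicities $\ell_e$. Its mean vanishes unless every $\ell_e\ge2$. There are $O(1)$ shapes. If $f$ vertices are prescribed, then by \eqref{mom} each shape contributes
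\begin{equation}\label{shape}
O\big(m^{n_V-n_E-f}D^{-\sum_e(\ell_e-2)/2}\big).
\end{equation}
We have $n_V-n_E=1$ for a tree and $n_V-n_E\le0$ otherwise.

In \eqref{off} there are four walks from $j$ to $k$, and $f=2$. A graph with a cycle contributes $O(m^{-2})$. In a tree, the path from $j$ to $k$ has odd length and is not the edge $jk$. So it has at least three edges, each used by all four walks, and the contribution is $O(m^{-1}D^{-3})$.

For \eqref{diag}, orthogonality gives $\E\la x,x^-\ra=\tilde\rho_j+O(1/m)$, because only $O(m^{\ell-1})$ walks of length $\ell$ from $j$ repeat a vertex or visit $k$. The variance is a sum of covariances of two closed walks at $j$, so $f=1$. A covariance vanishes unless the walks share an edge and every total multiplicity is at least two. The bound \eqref{shape} still applies, since $\E|G_e|^{\ell}\,\E|G_e|^{\ell'}\le\E|G_e|^{\ell+\ell'}$. A graph with a cycle contributes $O(1/m)$. In a tree, a closed walk uses each edge an even number of times, so the shared edge has multiplicity at least four and the contribution is $O(1/D)$. The same argument applies to $y$, and the claim follows.

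Let $\tilde\chi_{jk}=R_j'\tilde\rho_k+R_k'\tilde\rho_j$ and $W_{jk}=[\sqrt D\la x,y\ra]_{-1/K}^{1/K}$. We have
\[
\la z_j,z_k\ra=\la x,y\ra+G_{jk}\big(R_k'\la x,x^-\ra+R_j'\la y,y^-\ra\big)+R_j'R_k'G_{jk}^2\la x^-,y^-\ra.
\]
Combining \eqref{mom}, \eqref{diag}, \eqref{off} and $(t-[t]_{-1/K}^{1/K})^2\le K^2t^4$ gives
\begin{equation}\label{Zapprox}
\E\sum_{j,k}\big(Z_{jk}-W_{jk}-\tilde\chi_{jk}\sqrt D\,G_{jk}\big)^2=O(D^2+m)=o(n).
\end{equation}

\emph{Step 3: a feasible matrix.} Let $A^\sharp_{jk}=b_i$ if observation $i$ is the only observation of the entry $(j,k)$, and let $A^\sharp_{jk}=A'_{jk}+W_{jk}$ at all other entries. Then $A^\sharp\in\B$. Consider
\[
T_{jk}=A^\sharp_{jk}-A'_{jk}-W_{jk}-\tilde\chi_{jk}\sqrt D\,G_{jk}.
\]
It vanishes if $N_{jk}=0$. If $N_{jk}\ge2$ it is $O(N_{jk})$, and these entries contribute $O(D^2)$ to $\E\|T\|_F^2$. At an entry observed once, it equals
\[
(A_\gamma-A')(X)-W(X)+(\chi-\tilde\chi)g+\tilde\chi(g-h).
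\]
Each term has mean square at most $\eps_K$. For the third term, use Lemma \ref{lem:system}(3) and $0\le\chi'-\tilde\chi\le e^{-K}\chi$. For the fourth, note that $g=h$ if $\chi\ge2a/K$, while $\tilde\chi\le2a/K$ otherwise. With \eqref{Zapprox} we obtain $\E\|A^\sharp-A'-Z\|_F^2\le(\eps_K+o(1))n$. By \eqref{cost},
\[
\gamma\,\E\|A^\sharp\|_\circ\le\E[\chi g^2]+\eps_K+o(1).
\]
Observations of repeated entries form an expected fraction $o(1)$ of the sample, and each has loss at most $C(1+\xi_i^2)$. So the expected loss term of $F_\gamma(A^\sharp)$ is at most $\E\,l_\tau(Y-b)+o(1)$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Proof of the lower bound}

The next lemma is a Slepian-type comparison for infinitely divisible processes, in the spirit of \cite{ST}. We give a direct proof.

\begin{lemma}\label{lem:compare}
Let $\mathcal T$ be a compact metric space and $u:\mathcal T\to\R$ continuous. Let $f_1(A,\omega)$ and $f_2(A,\omega)$ be bounded, measurable in $\omega$ and continuous in $A\in\mathcal T$, with
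\[
\big(f_1(A,\omega)-f_1(B,\omega)\big)\big(f_2(A,\omega)-f_2(B,\omega)\big)\ge0\quad\text{for all }A,B,\omega.
\]
If $\omega,\omega_1,\omega_2,\dots$ are i.i.d.\ and $N\sim\mathrm{Poisson}(n)$ is independent of them, then
\[
\E\max_A\Big\{u(A)+\sum_{i=1}^Nf_1(A,\omega_i)+n\E f_2(A,\omega)\Big\}
\le\E\max_A\Big\{u(A)+\sum_{i=1}^N(f_1+f_2)(A,\omega_i)\Big\}.
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $U_s$ be $u$ plus three independent Poisson sums. The first has summands $f_1+f_2$ and mean size $sn$. The other two have summands $f_1$ and $f_2$, and each has mean size $(1-s)n$. Differentiating the Poisson weights gives
\[
\frac{d}{ds}\E\max U_s=n\E\big[\max(U_s+f_1+f_2)+\max U_s-\max(U_s+f_1)-\max(U_s+f_2)\big],
\]
where $f_1,f_2$ are evaluated at one new point $\omega$. Take maximizers of $U_s+f_1$ and of $U_s+f_2$. At one of them, both $f_1$ and $f_2$ are at least as large as at the other. Insert that one in the first maximum and the other in the second. This shows that the bracket is nonnegative, so $\E\max U_0\le\E\max U_1$. Finally, apply Jensen's inequality to the sum of the $f_2$ terms in $U_0$.
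\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lower}}]
Since $F_\gamma(A)\ge\gamma\|A\|_\circ$ and we may take $\delta\le1/2$, it suffices to consider
\[
\mathcal T=\{A\in\B:\gamma\|A\|_\circ\le F_*+1\}.
\]

\emph{Step 1: observations with a small residual.} Fix $\eps'>0$. By Lemma \ref{lem:system}(2), choose $K_0$ with $\Pb(\chi>K_0)\le\eps'$. Choose $t>0$ with $2t(1+K_0)<\min(c_0,\eps')$ and $4t\le\tau$, and let
\[
\mathcal G=\{\chi\le K_0,\ t\le|g|\le2t\}.
\]
On $\mathcal G$ we have $Y-b=g$ and $|b-A_\gamma(X)|\le\eps'$. Given $X$ with $\chi\le K_0$, each of the events $\{\pm g\in[t,2t]\}$ asks $\xi$ to lie in an interval of length at least $t$ inside a fixed bounded set. Since $\xi$ has full support, both have probability at least some $\pi_0>0$ that does not depend on $n$. For $0\le\eta\le t/2$, define
\[
f_2(A)=\eta\,\ind_{\mathcal G}\big(\operatorname{sign}(g)(A(X)-b)\big)_+.
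\]
Keeping only the sign of $g$ that agrees with the sign of $(A-A_\gamma)(X)$, we get
\begin{equation}\label{popul}
\E f_2(A)\ge\eta\pi_0\big(\E|(A-A_\gamma)(X)|-(1+2a)\eps'\big).
\end{equation}

\emph{Step 2: convexity.} On $\mathcal G$ we have $|Y-b|\le\tau/2$, so the loss is quadratic within distance $\tau/2$ of $Y-b$. With Lemma \ref{lem:scalar}(2), this gives, for $A\in\B$,
\begin{align}
l_\tau(Y-A(X))&\ge l_\tau(Y-b)-g\,(A(X)-b)+c\,\ind_{\mathcal G}(A(X)-b)^2\notag\\
&\ge l_\tau(Y-b)+\chi g^2-g\,(A-A_\gamma)(X)+f_2(A)-C\eta^2,\label{convex}
\end{align}
where $c,C$ depend only on $a$ and $\tau$. Let $f(A)=h\,(A-A')(X)$, with $h$ from \eqref{hG}. Then
\begin{equation}\label{replace}
|g\,(A-A_\gamma)(X)-f(A)|\le2a|g-h|+|g|\,|(A'-A_\gamma)(X)|.
\end{equation}
The right side does not depend on $A$ and has mean at most $\eps_K$.

\emph{Step 3: passing to the whole matrix.} For large $K$ we have $|h-g|\le t/2$ on $\mathcal G$. There $h$ has the sign of $g$ and $|h|\ge\eta$. Hence $f_2$ and $f_1=f-f_2$ are monotone functions of $A(X)$ in the same direction. Off $\mathcal G$ we have $f_2=0$. Lemma \ref{lem:compare} therefore applies to
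\[
\Gamma=\max_{A\in\mathcal T}\big\{\E_nf(A)-\E_nf_2(A)+\E f_2(A)-\gamma\|A-A'\|_\circ\big\}.
\]
Since $\E_nf(A)\le\|G\|\,\|A-A'\|_\circ$, it yields
\[
\E\Gamma\le C\,\E(\|G\|-\gamma)_+=o(1),
\]
by \eqref{D1} and Lemma \ref{lem:spectral} below. Taking $A=A'$ shows that $\Gamma\ge(\E-\E_n)f_2(A')$, which tends to zero in $L^1$. Thus $\E\Gamma_+\to0$.

Now sum \eqref{convex} over the sample and use \eqref{replace}, the definition of $\Gamma$ and $\|A'\|_\circ\to0$. The variable $\E_n[l_\tau(Y-b)+\chi g^2]-F_*$ tends to zero in $L^1$, since its summands are dominated by $C(1+\xi^2)$. We obtain
\begin{equation}\label{final}
\limsup_{n\to\infty}\ \E\max_{A\in\mathcal T}\big(F_*+\E f_2(A)-C\eta^2-F_\gamma(A)\big)_+\le\eps_K.
\end{equation}
The left side does not involve $K$, so it is zero.

If $\err(A,A_\gamma)>\eps$, then $\E|(A-A_\gamma)(X)|\ge\eps/(2a\mu)$. Choose $\eps'$ and then $\eta>0$ small. By \eqref{popul}, $\E f_2(A)-C\eta^2\ge2\delta$ for all such $A$ and some $\delta>0$. Using \eqref{final} with this $\eta$ and with $\eta=0$ proves the lemma.
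\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

Here $V$ is computed at $\tau=\infty$, so $V(s,0)=\sigma^2$ and $S_{vw}\le\sigma^2\Pi_{vw}/(1+\chi_{vw})^2$. Put $\bar\rho=d^{-1}\sum_v\rho_v$. For Parts I and II, Theorem \ref{thm:limit} reduces the problem to a study of $\err(A_\gamma,A_0)$.

\textbf{Part I.} Since $\chi_{vw}\ge\rho_v/\gamma$, equation \eqref{D2} gives
\[
2\sigma\sum_v\sqrt{\rho_v(\Pi\rho)_v}\ \ge\ 2\sum_v\Big(1+\frac{\rho_v}{\gamma}\Big)\frac{\rho_v}{R_v}
\ \ge\ \gamma\sum_v\rho_v+\frac2{\gamma^2}\sum_v\frac{\rho_v^2}{R_v^2}
\ \ge\ \Big(\gamma+\frac{\bar\rho}{2}\Big)\sum_v\rho_v.
\]
We used $R_v\ge1/\gamma$, Lemma \ref{lem:system}(1) and the Cauchy--Schwarz inequality. Suppose $\bar\rho\ge c$ along a subsequence. Then $p=\rho/\sum_v\rho_v$ is admissible in $\mathcal N_K$ for a fixed $K$, and $\sigma\kappa\ge\gamma+c/2$, a contradiction. Hence $\bar\rho\to0$, so $\E[\chi/(1+\chi)^2]\to0$. By Lemma \ref{lem:system}(2), $\chi(X)\to0$ in probability. The continuity of $\theta$ now gives $\err(A_\gamma,A_0)\to0$.

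\textbf{Part II.} Choose $K$ and a subsequence with $\sigma\mathcal N_K(\Pi)\ge\max I+c$. For every probability vector $p$,
\[
2\sum_v\sqrt{p_v(Sp)_v}\le\sum_v\Big(\frac{p_v}{R_v}+R_v(Sp)_v\Big)=\sum_vp_v\big(R_v^{-1}+(SR)_v\big)\le\gamma.
\]
Subadditivity of the square root and the Cauchy--Schwarz inequality give
\[
c\le\mathcal N_K(\sigma^2\Pi)-\mathcal N_K(S)\le\mathcal N_K(\sigma^2\Pi-S)\le2\big(K\,\E[\sigma^2-V(A_0(X),\chi)]\big)^{1/2}.
\]
By the continuity of $V$ and Lemma \ref{lem:system}(2), $\chi$ lies in a fixed compact subset of $(0,\infty)$ with probability bounded below. Lemma \ref{lem:system}(1) then gives $\bar\rho\ge c$.

By Lemma \ref{lem:system}(1) and (2), each side of the graph now contains at least $cm$ vertices $w$ with $\rho_w\ge c$ and $R_w\le C$. For such $w$ and any $v$ on the other side, $1+\chi_{vw}\le CR_v$, so $S_{vw}\ge c/(mR_v^2)$. By \eqref{D2}, $\rho_v\ge c$ for \emph{every} $v$. Consequently $\min_{j,k}\chi_{jk}\ge c$.

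If $|s|=a$, or if $\xi$ is symmetric and $s\ne0$, then $\theta(s,\chi)\ne s$ for $\chi>0$ by Lemma \ref{lem:scalar}(1) and (4). Under either hypothesis, a fraction of the pairs $(a_{0,jk},\chi_{jk})$ that is bounded below lies in a fixed compact set of such points, again by Lemma \ref{lem:system}(2). Thus $\err(A_\gamma,A_0)\ge c$, uniformly in $\gamma\in I$.

\textbf{Part III.} For a constant profile $S_{jk}=V/M$, the choice
\begin{equation}\label{constR}
R_j=\sqrt{M/(Vm_1)}\ \text{ on rows},\qquad R_k=\sqrt{M/(Vm_2)}\ \text{ on columns}
\end{equation}
gives $R_v^{-1}+(SR)_v=(1+\sqrt{m/M})\sqrt V$. With probability tending to one, no $|\xi_i|$ exceeds $C\sqrt{\log d}$. Apply Lemma \ref{lem:spectral} to the noise clipped at this level, with $V=\sigma^2$. For some $\eps>0$, we get $\E_n[\xi B(X)]\le(\gamma-\eps)\|B\|_\circ$ for all $B$, with probability tending to one.

Let $\Delta=\hat A_\gamma-A_0$. The standard inequality $\|A_0\|_*-\|\hat A_\gamma\|_*\le2\sqrt{2r}\|\Delta\|_F-\|\Delta\|_*$ and $F_\gamma(\hat A_\gamma)\le F_\gamma(A_0)$ give
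\[
\tfrac12\E_n\Delta(X)^2+\eps\|\Delta\|_\circ\le2\gamma\sqrt{2rM/n}\ \err(\hat A_\gamma,A_0)^{1/2}.
\]
By Lemmas 3.7 and 3.9(3) of \cite{LW}, with probability at least $1-1/d$ every $B$ with $\|B\|_\infty\le2a$ satisfies $\E_nB(X)^2\ge\frac45\err(B,0)-C(\|B\|_\circ+n^{-1}\log d)$. The two bounds together give the rate. \qed

\subsection{Proof of Theorem \ref{thm:huber}}

Suppose a number $\chi\ge0$ makes $V(a_{0,jk},\chi)$ equal to one value $V$ at all entries. Take $R$ from \eqref{constR}, and let $\rho$ equal $\alpha/m_1$ on rows and $\alpha/m_2$ on columns, with $\alpha\ge0$ chosen so that $\chi_{jk}=\chi$. Then \eqref{D2} holds. Condition \eqref{D1} holds if $(1+\sqrt\beta)\sqrt V=\gamma$, or if $\chi=0$ and $(1+\sqrt\beta)\sqrt V\le\gamma$.

For $\chi\le\chi_0$ and $|s|\le a_0$, Lemma \ref{lem:scalar}(4) gives $\theta=s$ and $V=\E\phi_\tau^2(\xi/(1+\chi))$. If $\gamma\ge\gamma_H$, we therefore have a solution with $\chi\le\chi_0$, and $A_\gamma=A_0$.

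Now let $\gamma<\gamma_H$ and let the entries be $\pm a_0$. By symmetry, $V$ is even and $\theta$ is odd in $s$. By Lemma \ref{lem:scalar}(3), the equation in Part II has a unique root, and it exceeds $\chi_0$. Hence $A_\gamma=(\theta(a_0,\chi)/a_0)A_0$ with $\theta(a_0,\chi)<a_0$. In both cases Theorem \ref{thm:limit} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sqrt}}

Comparison with $A_0$, for which $\|A_0\|_\circ\to0$, gives
\begin{equation}\label{sq1}
\hat\sigma+\gamma_S\|\hat A_S\|_\circ\le\sigma+o_{\Pb}(1).
\end{equation}
Also $\hat\sigma^2\ge\E_n(|\xi|-2a)_+^2$, which has a positive limit. When $\hat\sigma>0$, the optimality condition for \eqref{sqrt} is that for \eqref{est} with $\tau=\infty$ and $\gamma=\gamma_S\hat\sigma$. Theorem \ref{thm:limit} gives the first claim. If $\gamma_S<\kappa$, then $\gamma_S\hat\sigma$ lies in a fixed compact subset of $(0,\sigma\kappa)$ with probability tending to one, and Part II of Theorem \ref{thm:threshold} applies.

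Let $\gamma_S\ge\kappa$ and $\Delta=\hat A_S-A_0$. At $\gamma=\sigma\kappa$ we showed that $\chi\to0$ in probability, so $F_*\to\sigma^2/2$. For fixed $t\in(0,1)$, Lemma \ref{lem:key} gives
\[
\frac{\sigma^2}2-o_{\Pb}(1)\le F_{\sigma\kappa}(A_0+t\Delta)\le\frac{\sigma^2}2-t\,\E_n[\xi\Delta(X)]+2a^2t^2+t\sigma\kappa\|\hat A_S\|_\circ+o_{\Pb}(1).
\]
Since $t$ is arbitrary, $\E_n[\xi\Delta(X)]\le\sigma\kappa\|\hat A_S\|_\circ+o_{\Pb}(1)$. With \eqref{sq1}, this yields $\E_n[\xi(\xi-\Delta(X))]\ge\sigma\hat\sigma-o_{\Pb}(1)$. Expanding the square, we find
\[
\E_n\big((1-\hat\sigma/\sigma)\xi-\Delta(X)\big)^2=o_{\Pb}(1).
\]
If $|1-\hat\sigma/\sigma|\ge\eps$, the left side is at least $\E_n(\eps|\xi|-2a)_+^2$, which has a positive limit. Hence $\hat\sigma\to\sigma$. It follows that $\hat A_S$ minimizes $F_{\gamma_S\sigma}$ up to $o_{\Pb}(1)$. Lemma \ref{lem:key} and the proof of Part I of Theorem \ref{thm:threshold} give consistency. \qed

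\subsection{Analysis of the limiting equations}\label{sec:det}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scalar}}]
(1) The variable $g_t$ is continuous and nonincreasing in $t$, and strictly decreasing where it is not clipped. As $\xi$ has full support, $\E g_t$ is strictly decreasing, positive at $-a$ and negative at $a$. So there is a unique root, and it is interior.

The levels are $c_\pm=(1+\chi)\min\{\tau,(a\mp\theta)/\chi\}$, read as $\tau$ when $\chi=0$. One of them is at least $c_1=\min(\tau,a)$. If $c_-\ge c_1$, then $\E g=0$ forces $c_+\ge c_1\Pb(\xi\le-2a-c_1)$. The other case is analogous.

(2) The inequality is the optimality condition for \eqref{prox}, and it is trivial at $\chi=0$. If $g$ is not clipped, then $y-b=(1+\chi)g-\chi g=g$.

(3) Clipping is $1$-Lipschitz and $\E g=0$, which gives the upper bound on $V$. The lower bound follows from (1). For $\chi>0$, the root $\theta$ is continuous by strict monotonicity.

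Let $\chi\downarrow0$ and $s\to s^0$, and pass to a subsequence with $\theta\to\theta^0$ and $c_\pm\to c_\pm^0\le\tau$. If $c_+^0<\tau$, then $\theta^0=a$ and $c_-^0=\tau$. This would give
\[
0=\E[s^0-a+\xi]_{-\tau}^{c_+^0}<\E\phi_\tau(\xi)=0.
\]
Hence $c_+^0=\tau$, and likewise $c_-^0=\tau$. Then $\E\phi_\tau(s^0-\theta^0+\xi)=0$, so $\theta^0=s^0$. Dominated convergence gives the continuity of $V$.

For monotonicity, let $g',b'$ correspond to the same $s$ and to $\chi'<\chi$. Adding the two inequalities from (2) gives $(g-g')(b-b')\le0$. Since $g$ and $g'$ are centered,
\[
0\ge2\E(g-g')(\chi g-\chi'g')=(\chi+\chi')\E(g-g')^2+(\chi-\chi')\big(V(s,\chi)-V(s,\chi')\big).
\]
The first term on the right is positive, because $g$ and $g'$ have different slopes as functions of $\xi$.

(4) If $\chi\tau\le a-|s|$, then $g_s=\phi_\tau(\xi/(1+\chi))$ has mean zero. If $s>0$ and $\chi\tau>a-s$, the upper clipping level of $g_s$ is smaller in absolute value than the lower one, so $\E g_s<0$. Also $\E g_0>0$. Thus $0<\theta<s$. The case $s<0$ is symmetric.
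\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:system}}]
\emph{Existence.} Here $n$ is fixed. Let $\psi_{jk}$ be the inverse of $\chi\mapsto mP_{jk}V(a_{0,jk},\chi)$, extended by zero beyond $S^0_{jk}=mP_{jk}V(a_{0,jk},0)$. It is continuous on $(0,\infty)$ and of order $t^{-1/2}$ as $t\downarrow0$. Treat $S\ge0$ as a free variable and maximize
\[
\Psi(S)=\sum_{j,k}\int_0^{S_{jk}}\psi_{jk}(t)\,dt
\]
over pairs $(S,R)$ with $R>0$ and $R_v^{-1}+(SR)_v\le\gamma$ for all $v$.

The feasible $S$ are bounded by $\gamma^2$. They also form a closed set: if $R_w\to\infty$ along a feasible sequence, then $S_{vw}\to0$ for all $v$, and in the limit $R_w$ can be reset to $1/\gamma$. So a maximizer exists.

Replacing $(S,R)$ by $((1-\eps)^2S,R/(1-\eps))$ creates slack $\eps\gamma$ in every constraint and lowers $\Psi$ by $O(\eps)$. If some $S_{jk}$ were zero, this slack would allow a gain of order $\sqrt\eps$. Hence every $S_{jk}$ is positive at a maximizer. The same perturbation verifies the Mangasarian--Fromovitz constraint qualification. The Karush--Kuhn--Tucker multipliers $\rho\ge0$ then satisfy \eqref{D1}, \eqref{D2} and $\psi_{jk}(S_{jk})=R_j\rho_k+R_k\rho_j$. If $\rho\ne0$, then \eqref{D2} makes every $\rho_v$ positive, and \eqref{chiS} follows. If $\rho=0$, then $S\ge S^0$, and we replace $S$ by $S^0$.

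\emph{Proof of (1).} The bound $R_v\ge1/\gamma$ is immediate. Multiplying \eqref{D1} by $\rho_v$ and using \eqref{D2}, we get
\begin{equation}\label{ident}
\gamma\rho_v=\frac{\rho_v}{R_v}+\rho_v(SR)_v=R_v(S\rho)_v+\rho_v(SR)_v=\sum_wS_{vw}\chi_{vw}.
\end{equation}
Since $S_{vw}\le C/(m(1+\chi_{vw})^2)$, we have $\rho_v\le C$. Summing \eqref{ident} over the rows, over the columns and over all vertices gives (1).

\emph{Proof of (2) and (3).} Let $K\ge2/\gamma$, $H=\{v:R_v>K\}$ and $t_w=\sum_{v\in H}\rho_vS_{vw}R_w$. By \eqref{ident}, $\frac\gamma2\sum_{v\in H}\rho_v\le\sum_wt_w$. On one hand, $t_w\le R_w(S\rho)_w=\rho_w/R_w\le\gamma\rho_w$. On the other hand, $\chi_{vw}^2\ge4\rho_v\rho_wR_vR_w$ gives $t_w\le C/(K\rho_w)$. Therefore $t_w\le C/\sqrt K$, which proves the first bound in (2). Next, by \eqref{D2},
\[
\E[(\chi-\chi')^2g^2]\le\frac2m\sum_v(R_v-R_v')^2\sum_wS_{vw}\rho_w^2\le\frac Cm\sum_v\Big(1-\frac{R_v'}{R_v}\Big)^2\rho_v\le\frac C{\sqrt K}.
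\]
This is (3). We have $0\le\chi'\le\min(\chi,C_1K)$ for a constant $C_1$. On $\{\chi\ge1+2C_1K\}$, it follows that $(\chi-\chi')^2V\ge c$. Markov's inequality and a rescaling of $K$ give the second bound in (2).

\emph{Proof of (4).} For every $K_0$, part (3) gives $\E[(\chi-\chi')^2\ind\{\chi\le K_0\}]\le C(1+K_0)^2/\sqrt K$. By (2) and the uniform continuity of $\theta$ on compact sets,
\[
\E\big(\theta(A_0(X),\chi)-\theta(A_0(X),\chi')\big)^2\le\eps_K.
\]
Choose a polynomial that is within $1/K$ of $[\theta]_{-a+2/K}^{a-2/K}$ on $[-a,a]\times[0,C_1K]$. Its degree $q$ does not depend on $n$. Let $A'$ be its entrywise value at $(A_0,\chi')$. The first two properties follow. Since $\chi'$ has rank at most two, $A'$ has rank at most $(r+3)^q$. Hence $\|A'\|_\circ\le a\sqrt{(r+3)^qM/n}\to0$ by Assumption \ref{as1}.
\end{proof}

\subsection{A bound for spectral norms with the sharp constant}

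We use the following inequality of Brailovskaya and van Handel \cite{BvH}, combined with Lehner's formula \cite{Lehner}. See Theorem 1.4 and Lemma 2.4 in \cite{BBvH} for the two statements.

\begin{theorem}\label{thm:bvh}
Let $T$ be a sum of independent, centered, symmetric $d\times d$ random matrices, each of norm at most $B$. Put $s^2=\|\E T^2\|$ and $\nu^2=\|\operatorname{Cov}(T)\|$, where $\operatorname{Cov}(T)$ is the covariance matrix of the entries. For every positive definite $U$ and $t\ge0$, with probability at least $1-2de^{-t}$,
\[
\|T\|\le\lambda_{\max}\big(U^{-1}+\E[TUT]\big)+C\big(\nu^{1/2}s^{1/2}\log^{3/4}d+\nu t^{1/2}+B^{1/3}s^{2/3}t^{2/3}+Bt\big),
\]
where $C$ is universal.
\end{theorem}

\begin{lemma}\label{lem:spectral}
Let $h=h(X,\xi)$ satisfy $\E(h\mid X)=0$, $\|h\|_\infty^2\log^4d=o(D)$ and
\[
mP_{jk}\E(h^2\mid X=e_je_k^T)\le S_{jk}\le C/m.
\]
Suppose $R>0$ satisfies $R_v^{-1}+(SR)_v\le\gamma$ for all $v$. If $N=n$ or $N\sim\mathrm{Poisson}(n)$, then $G=D^{-1/2}\sum_{i\le N}h_iX_i$ satisfies $\E(\|G\|-\gamma)_+\to0$.
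\end{lemma}

\begin{proof}
Condition on a value $N\le n+n^{2/3}$. Let $T$ be the symmetric $d\times d$ matrix associated with $G$, so that $\|T\|=\|G\|$, and take $U=\operatorname{diag}(R)$. The matrix $\E[TUT]$ is diagonal, with entries at most $(N/n)(SR)_v$. The leading term in Theorem \ref{thm:bvh} is thus at most $\gamma+o(1)$. Moreover, $s=O(1)$, $\nu=O(m^{-1/2})$ and $B=o(\log^{-2}d)$. With $t=5\log d$ we obtain $\|G\|\le\gamma+o(1)$ outside an event of probability $2d^{-4}$. For large $n$ we always have $\|G\|\le N$, and $n\le d^2$. So this event and the event $\{N>n+n^{2/3}\}$ contribute $o(1)$ to the mean.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have described the box-constrained least squares, Huber and square-root estimators at every tuning constant and located the point at which they lose consistency. Below that point, the entrywise bound turns the fitted noise into a bias on the unobserved entries.

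Our results are asymptotic and give no rate for the convergence to $A_\gamma$. The rank condition is used to approximate a nonlinear function of $A_0$ by a matrix of small nuclear norm, and we do not know the limit for a general $A_0$ whose rank is a power of $n/m$. Discrete noise, very unbalanced shapes and the dense regime $n\asymp m_1m_2$ are also not covered.

\end{document}
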